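# On the Complexity of Existence Conditions for a Generalized Linear Complementarity Problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the problem of deciding, from the matrices of a generalized linear complementarity problem (GLCP), whether every feasible right-hand side admits a solution. For a positive definite matrix $M$, we give a polynomial test when the GLCP has at most one parameter. With two parameters the question is $\Pi_2^p$-complete, even if $M$ is also symmetric and there is a single side constraint. We give another polynomial test for row sufficient $M$ and bounded feasible sets. We also prove that recognizing $Q$-matrices and recognizing $Q_0$-matrices are $\Pi_2^p$-complete problems.

**Key words.** Complementarity problems, existence of solutions, $Q$-matrices, polynomial hierarchy.

## 1. Introduction

The GLCP of Júdice and Vicente [9] asks for vectors satisfying

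$$u=p+Mz+Ny,\qquad v=q+Rz+Sy,\qquad u,v,z,y\ge 0, \tag{1}$$

and $u^Tz=0$, where $u,z\in\mathbb R^n$, $y\in\mathbb R^m$ and $v\in\mathbb R^l$. We call the components of $y$ *parameters* and the rows of $v$ *side constraints*. The problem is *feasible* if (1) is consistent. For $m=l=0$ it is the linear complementarity problem (LCP).

We say that $(M,N,R,S)$ has the *$Q_0$ property* if the GLCP is solvable for every $(p,q)$ for which it is feasible. For the LCP this defines the $Q_0$-matrices. A *$Q$-matrix* is one whose LCP is solvable for every right-hand side.

The results of [9] yield the $Q_0$ property when $M$ is row sufficient and $R=0$, and show that the underlying sufficiency condition fails whenever $R\ne0$. It is also proved there that solving one GLCP is NP-hard when $M$ is positive semi-definite and $R$ has one nonzero row. We ask how far the existence result can be extended to $R\neq0$. For rational matrices encoded in binary, the complexity of deciding the $Q_0$ property is as follows.

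| Matrix $M$ | Other assumptions | Complexity |
|---|---|---|
| row sufficient | bounded feasible sets | polynomial (Theorem 2) |
| positive definite | $m\le1$, any $l$ | polynomial (Theorem 3) |
| integer entries in $[-2,5]$ | $m=l=0$ | $\Pi_2^p$-complete (Theorem 4) |
| symmetric positive definite | $m=2$, $l=1$ | $\Pi_2^p$-complete (Theorem 5) |

The first two results are exact characterizations. The last two show that, unless the polynomial hierarchy collapses, no condition testable in NP or coNP is necessary and sufficient in those cases.

The stationary point approach of [3, 9] was developed further by Mangasarian and Pang [12] and Gowda [8]. For the LCP, Aganagić and Cottle [1] characterized the $Q_0$-matrices with nonnegative principal minors, and finite tests for $Q$-matrices appear in [5, 13]. Several other matrix classes have coNP-complete recognition problems [4, 16]. We know of no earlier completeness result for the $Q$ or $Q_0$ property. Sugishita and Carvalho [15] proved that bilevel linear programming is NP-complete with one upper-level variable, a result about one right-hand side. The related question of surjectivity for ReLU networks is studied in [7, 19]. The particular difficulty here is that all of $p$ is quantified, so a reduction must survive an arbitrary shift in every one of its equations.

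Section 2 contains the two characterizations. The pure LCP is treated in Section 3 and the GLCP with two parameters in Section 4. Section 5 lists some remaining questions.

## 2. Exact Existence Conditions for the GLCP

A matrix $M$ is *row sufficient* [3] if $x_i(M^Tx)_i\le0$ for all $i$ implies $x_i(M^Tx)_i=0$ for all $i$. Our starting point is the following result.

THEOREM 1 [9]. *If $W=\begin{bmatrix}M&0\\R&0\end{bmatrix}$ is row sufficient, then every KKT point for the minimization of $u^Tz$ over (1) solves the GLCP. For row sufficient $M$, the hypothesis holds exactly when $R=0$.*

A quadratic function bounded below on a nonempty polyhedron attains its minimum, so the hypothesis implies the $Q_0$ property.

To go further, write (1) as

$$\sum_k x_kg_k=d,\qquad x\ge0,$$

where $x=(u,v,z,y)$, $d=(p,q)$, and the $g_k$ are the columns of

$$\begin{bmatrix}I&0&-M&-N\\0&I&-R&-S\end{bmatrix}.$$

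Columns are distinguished by their indices. Those of $u_i$ and $z_i$ are *partners*, and the others have no partner. A set of columns is *complementary* if it contains no two partners. A *complementary representation* is a nonnegative combination of such a set.

Let $C$ be the cone generated by all the columns, and $K$ the union of the cones generated by complementary sets. The $Q_0$ property says that $K=C$.

We use some standard facts on polyhedral cones [14]. A nonnegative representation of a point of a face uses only columns in that face. A column $g$ lies in the smallest face containing $d\in C$ if and only if $td-g\in C$ for some $t\ge0$, which linear programming decides. The smallest face of $C$ is $L=C\cap(-C)$, and some linear function vanishes on $L$ and is positive on $C\setminus L$.

DEFINITION 1. A column in a face $F$ is *unmatched in $F$* if it has no partner in $F$. The columns satisfy *condition* (U) if every nonzero face of their cone contains an unmatched column.

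The next lemma applies to any finite family of vectors in which some disjoint pairs are declared partners.

LEMMA 1. *Suppose that some linear function is positive on all the columns. Then* (U) *can be tested in polynomial time. If it holds, then $K=C$, and a complementary representation of a rational $d\in C$ can be found in polynomial time.*

*Proof.* Start with a pair of partners. Alternately add all the columns of the smallest face containing the current set, and all their partners, until nothing changes. This gives the smallest face that contains the pair and is closed under taking partners. Condition (U) fails exactly when, for some starting pair, this face contains no partnerless column. This proves the first claim.

The second follows the usual construction of a pulling triangulation. Assume (U). Let $0\ne d\in C$, let $F$ be the smallest face containing $d$, and let $g$ be unmatched in $F$. By hypothesis there is a largest $t$ with $d'=d-tg\in C$. The smallest face $F'$ containing $d'$ lies in $F$, and $g\notin F'$ by the maximality of $t$. By induction on the dimension, $d'$ has a complementary representation by columns of $F'$. Adding $tg$ keeps it complementary, because $g$ has no partner in $F$.

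Each chosen column lies outside the span of the next face. Thus at every stage the step lengths are the unique solution of a linear system in the original data, namely that the remainder lies in the span of the current face. They therefore have polynomial size. □

THEOREM 2. *Let $M$ be row sufficient, and suppose that (1) has only the zero solution for $p=0$, $q=0$. Then the $Q_0$ property is equivalent to* (U). *It can be decided in polynomial time, and when it holds every feasible GLCP can be solved in polynomial time.*

*Proof.* By Gordan's theorem there is a vector $f$ with $f^Tg_k>0$ for all $k$. In view of Lemma 1, only the necessity of (U) remains to be shown.

Suppose that $K=C$ and that the columns in a nonzero face $F$ are exactly those of $u_j,z_j$ for $j\in J$. Then $F$ is a finite union of cones with at most $|J|$ generators, so $\dim F\le|J|$. Hence the unit columns of the $u_j$ span the linear hull of $F$, and the columns of the $z_j$ vanish outside the rows in $J$. It follows that $f_J>0$ and $M_{JJ}^Tf_J<0$. The vector $f_J$, extended by zeros, contradicts row sufficiency. □

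For example, the system $u=p+z$, $v=q-z$ has columns $(1,0)$, $(0,1)$ and $(-1,1)$. It has the $Q_0$ property by Theorem 2, although $R\ne0$. Boundedness cannot be omitted. For $u=p+z$, $v=q+z$ we have $C=\mathbb R^2$ and (U) holds, but there is no solution for $(p,q)=(1,-1)$.

We now allow unbounded feasible sets and take $M$ positive definite, not necessarily symmetric. The LCP then has a unique solution, which is a Lipschitz function of the right-hand side [2] and can be computed in polynomial time [10]. In particular, a vector has at most one complementary representation that avoids the columns of $y$. We write $t^+=\max(t,0)$ and $t^-=\max(-t,0)$.

LEMMA 2. *Let $M$ be positive definite and $J\subseteq\{1,\dots,n\}$. Let $T$ be a complementary set that contains no column of $y$ and none of $u_j,z_j$ with $j\in J$. Then*

$$\Theta_{J,T}(\xi,\tau)=\sum_{j\in J}\left(\xi_j^+g_{z_j}+\xi_j^-g_{u_j}\right)+\sum_{k\in T}\tau_kg_k$$

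*is injective on $\mathbb R^J\times\mathbb R^T$. If its image lies in a subspace $V$ with $\dim V\le|J|+|T|$, then the dimensions are equal, the image is $V$, and the inverse is Lipschitz.*

*Proof.* Suppose that two arguments have the same image. Adding a large multiple of $\sum_{k\in T}g_k$ gives two complementary representations of one vector that avoid $y$. Hence the arguments coincide.

By invariance of domain, the dimensions are equal and the image is open in $V$. As it is a cone containing $0$, it equals $V$. The inverse is continuous and piecewise linear with finitely many pieces, so it is Lipschitz. □

Let $m\le1$, and divide the columns into three sets:

- $E_0$ consists of the columns in $L$;
- $E_1$ consists of the columns outside $L$ that have a partner in $L$;
- $E_2$ consists of the rest.

Let $J$ index the pairs contained in $E_0$. Let $T$ be the set of columns unmatched in $L$, excluding that of $y$. Let $c$ be the column of $y$ if it exists and lies in $L$, and put $c=0$ otherwise.

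When $\dim L=|J|+|T|$, we denote by $\tau(d)$ the second component of $\Theta_{J,T}^{-1}(d)$, for $d\in L$. A bar denotes orthogonal projection onto $L^\perp$.

THEOREM 3. *Let $M$ be positive definite and $m\le1$. The $Q_0$ property holds if and only if*

(i) *$\dim L=|J|+|T|$ and $\tau_k(-c)>0$ for all $k\in T$;*

(ii) *the family $\bar E_2$ generates $\bar C$;*

(iii) *the family $\bar E_2$ satisfies* (U).

*These conditions can be tested in polynomial time.*

*Proof.* We first show that (i) is equivalent to $L\subseteq K$. Let $K_0$ be the union of the cones generated by complementary subsets of $E_0$ that avoid $y$. Then $K\cap L=K_0+\mathbb R_+c$.

Suppose that $\dim L>|J|+|T|$. Each of these cones spans a proper subspace of $L$. Choose $d\in L$ outside all these subspaces. Then $d-tc\in K_0$ for only finitely many real $t$, so $d-tc\notin K$ for large $t$.

Otherwise Lemma 2 applies. A point $d\in L$ belongs to $K$ exactly when $\tau(d-yc)\ge0$ for some $y\ge0$. For $d=-\sum_{k\in T}g_k$ this reads $y\tau_k(-c)\ge1$ for all $k\in T$, which forces (i). Conversely, $\tau(d-yc)-y\tau(-c)$ is bounded in $y$, so (i) gives $L\subseteq K$.

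Now assume (i)–(iii). By Lemma 1, each $d\in C$ is the sum of a complementary combination of $E_2$ and a vector of $L$. The latter is a complementary combination of $E_0$. No column of $E_0$ has a partner in $E_2$, so $d\in K$.

Conversely, let $K=C$. Then (i) holds. Fix $d\in C$, and for each $t>0$ take a complementary representation $x$ of $d+t\sum_{k\in T}g_k$. A linear function that vanishes on $L$ and is positive on $C\setminus L$ shows that the coefficients outside $E_0$ are bounded independently of $t$. Hence so is

$$w=d-\sum_{k\notin E_0}x_kg_k\in L.$$

For $k\in T$ we obtain

$$x_k=t+\tau_k(w-yc)\ge t+y\tau_k(-c)-O(1)>0$$

when $t$ is large. The partners of the columns of $E_1$ belong to $T$, so $x$ vanishes on $E_1$. Thus every point of $\bar C$ is a complementary combination of $\bar E_2$. In particular, (ii) holds.

If (iii) fails, the members of $\bar E_2$ in some nonzero face $\bar F$ form whole pairs, indexed by a set $J'$. By the previous paragraph, $\dim\bar F\le|J'|$. Put $B=T\cup\{g_{u_j}:j\in J\}$. The image of $\Theta_{J',B}$ lies in $\bar F+L$, whose dimension is at most $|J'|+|B|$. By Lemma 2, $\bar F+L$ is a subspace. This is impossible because $\bar C$ is pointed.

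Finally, linear programming finds $E_0$ and tests (ii), and Lemma 1 tests (iii). To test the inequalities in (i), solve the LCP that results from (1) by taking $(p,q)=-c$, $y=0$ and ignoring the sign of $v$. They hold exactly when the resulting vector $x$ is nonnegative and is positive on $T$. □

## 3. The Pure Linear Complementarity Problem

We begin with an upper bound that is also needed in Section 4.

PROPOSITION 1. *Deciding the $Q_0$ property of a GLCP and recognizing $Q$-matrices both belong to $\Pi_2^p$.*

*Proof.* The cone $C$ and the complementary cones are described by homogeneous inequalities, each of polynomial size. If $d\in C\setminus K$, choose for every complementary cone an inequality that $d$ violates. After scaling $d$, every violation is at least one. These requirements, together with $d\in C$, form a consistent linear system. Such a system has a solution of polynomial size, whatever the number of its inequalities [14, Chapter 10].

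Thus $K=C$ if and only if, for every $d$ of polynomial size, either $d\notin C$ or some complementary cone contains $d$. For $Q$-matrices, replace $C$ by $\mathbb R^n$. □

For hardness we use the following $\Pi_2^p$-complete problem [17].

- Given a formula $\Phi$ in conjunctive normal form with two or three literals per clause, does every assignment of its universal variables extend to a satisfying assignment?

We may assume that the literals of a clause involve distinct variables and that there is an existential variable. Give each existential variable an existential twin, and add two clauses that force the two to be equal. Then

$$\text{changing one existential variable in a satisfying assignment falsifies }\Phi. \tag{2}$$

THEOREM 4. *Recognizing $Q$-matrices and recognizing $Q_0$-matrices are $\Pi_2^p$-complete, even for integer matrices with entries in $[-2,5]$.*

*Proof.* We introduce a complementary pair for each universal literal $\lambda$, each existential variable $j$ and each clause $\gamma$. Define the linear form

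$$s=2\sum_\gamma z_\gamma. \tag{3}$$

For a universal literal put $t_\lambda=z_\lambda$. For the positive and negative literals of an existential variable $j$, put $t_\lambda=z_j$ and $t_\lambda=s-z_j$, respectively. The LCP is

$$\begin{aligned}
u_\lambda&=p_\lambda-s+z_\lambda+z_{\neg\lambda},\\
u_j&=p_j+s-z_j,\\
u_\gamma&=p_\gamma+z_\gamma-s+\sum_{\lambda\in\gamma}t_\lambda .
\end{aligned} \tag{4}$$

Its matrix $M$ has integer entries in $[-2,5]$. Take $z_\lambda=1$, $z_j=1/2$ and positive $z_\gamma$ with $s=1$. Then $Mz>0$, so (4) is feasible for every $p$. The $Q$ and $Q_0$ properties therefore coincide for $M$.

Suppose that the answer for $\Phi$ is yes, and let $p$ be arbitrary. For each universal variable, declare true one literal $\lambda$ with $p_\lambda\le p_{\neg\lambda}$. Extend this to a satisfying assignment $\sigma$. Let $j_0$ minimize $p_j$ over the existential variables, and obtain $\sigma'$ from $\sigma$ by changing $j_0$.

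For the moment ignore (3). Given $\theta\in\mathbb R$, put $s=|\theta|-p_{j_0}$, and use $\sigma$ if $\theta\ge0$ and $\sigma'$ otherwise. Set

$$z_\lambda=(s-p_\lambda)^+,\qquad z_j=s+p_j$$

for the true universal literals and the true existential variables, and set these variables to zero for the false ones. Finally set

$$z_\gamma=\Big(s-p_\gamma-\sum_{\lambda\in\gamma}t_\lambda\Big)^+.$$

This gives a nonnegative complementary solution of (4). It is continuous in $\theta$, since both choices of $z_{j_0}$ vanish at $\theta=0$.

As $|\theta|\to\infty$, we have $t_\lambda=s+O(1)$ for true literals and $t_\lambda=O(1)$ for false ones. Hence $z_\gamma=O(1)$ for satisfied clauses and $z_\gamma=s+O(1)$ for violated ones. By (2), the function $s-2\sum_\gamma z_\gamma$ tends to $+\infty$ as $\theta\to+\infty$ and to $-\infty$ as $\theta\to-\infty$. At a zero of this function (3) holds, and the LCP is solved.

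Now suppose that some universal assignment has no satisfying extension. Put $p_\lambda=-1$ for its true literals and $p_\lambda=0$ for its false ones. Put $p_j=1$ and $p_\gamma=n_\gamma-1$, where $n_\gamma$ counts the negative existential literals of $\gamma$.

Consider a solution and let $s'=s+1\ge1$. If $\lambda$ is a true universal literal, then $u_{\neg\lambda}=u_\lambda+1>0$, so $z_{\neg\lambda}=0$ and $z_\lambda=s'$. Moreover $z_j\in\{0,s'\}$, which defines an extension of the assignment. This extension violates some clause $\gamma$, whose row reads $u_\gamma=z_\gamma-s'$. Then (3) gives $s'\ge1+2s'$, a contradiction. □

## 4. Complexity of the GLCP with Two Parameters

The matrix in (4) has negative diagonal entries for the existential choices and singular blocks for the universal ones. Neither is available when $M$ is positive definite. We shall instead make two copies of one computation cancel, so that a bounded shift between them controls an unbounded variable.

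The hardness proof of [9] starts from subset sum. We use its interval version, which is $\Pi_2^p$-complete by a theorem of Eggermont and Woeginger [6].

- Given positive integers $a_1,\dots,a_h$ and $b_1\le b_2$, is every integer in $[b_1,b_2]$ of the form $a(I)=\sum_{j\in I}a_j$?

Appending the item $b_2+1$ and increasing $b_2$ by one does not change the answer. So we assume that $b_1<b_2=a_h$.

We first represent piecewise linear computations by an LCP. A *circuit* is a sequence of gates $i=1,\dots,\nu$. Gate $i$ has two variables $z_i',z_i''$ and an input $\varphi_i$, which is a linear form in $y$ and the variables of earlier gates. The *exact evaluation* sets $z_i'=\varphi_i^+$ and $z_i''=\varphi_i^-$. In describing a circuit, we write $\varphi_i^+$ for the form $z_i'$ and $|\varphi_i|$ for the form $z_i'+z_i''$. A different embedding of such circuits in parametric quadratic programs, with general inequality constraints, is given in [11].

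Let $G$ and $H$ be two more linear forms in $y$ and the gate variables. Introduce variables $z_G,z_H$, so that $n=2\nu+2$. Let $\Gamma\ge1$ bound the sum of the absolute values of the coefficients of each form. Put $\varepsilon=1/(4n\Gamma)$, $\delta=\varepsilon^{2\nu+2}$ and

$$\Psi(z,y)=\sum_{i=1}^\nu\frac{\varepsilon^{2i}}2\left[(z_i'-z_i''-\varphi_i)^2+2z_i'z_i''\right]+\delta\left[\frac{z_G^2+z_H^2}2+z_GG+z_HH\right].$$

Define $M$ and $N$ by $\nabla_z\Psi=Mz+Ny$. In particular,

$$u_G=p_G+\delta(z_G+G),\qquad u_H=p_H+\delta(z_H+H). \tag{5}$$

For given $y$, the *reduced LCP* is obtained by fixing $z_G=z_H=0$ and omitting the rows (5).

LEMMA 3. *The matrix $M$ is symmetric and positive definite. For $p=0$, the solution of the reduced LCP is the exact evaluation. If constants are added to the inputs of the gates, the exact evaluation of the modified circuit solves the reduced LCP for a vector $p$ independent of $y$.*

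*Proof.* The matrix $M$ is a Hessian, so it is symmetric. Obtain $\hat z$ from $z$ by multiplying the variables of gate $i$ by $\varepsilon^i$, and $z_G,z_H$ by $\varepsilon^{\nu+1}$. Each form involves only earlier gates. So for $y=0$, the numbers $\varepsilon^i\varphi_i$, $\varepsilon^{\nu+1}G$ and $\varepsilon^{\nu+1}H$ have absolute value at most $\varepsilon\Gamma\|\hat z\|$. Expanding the squares gives

$$\Psi(z,0)\ge\left(\tfrac12-n\varepsilon\Gamma\right)\|\hat z\|^2=\tfrac14\|\hat z\|^2.$$

When $z\ge0$ and $z_G=z_H=0$, the function $\Psi$ is nonnegative. It vanishes at the exact evaluation, which therefore satisfies the optimality conditions. These conditions are the reduced LCP with $p=0$. The same argument applies when constants are added to the $\varphi_i$, and this changes $\nabla_z\Psi$ by a constant vector. □

THEOREM 5. *Deciding the $Q_0$ property is $\Pi_2^p$-complete for GLCPs with $M$ symmetric positive definite, $m=2$ and $l=1$.*

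*Proof.* Membership is Proposition 1. Given an instance of the interval problem, put

$$b=\frac{b_1+b_2}2,\qquad D=\frac{b_2-b_1}2\ge\frac12,\qquad \kappa=32\sum_ja_j,$$

and let $k$ be the least integer with $2^k\ge16D$.

*The construction.* Let $s=y_1+y_2$. A first group of $h$ gates, with inputs $\xi_1,\dots,\xi_h$, computes

$$\xi_1=2(y_1-y_2),\qquad \xi_{j+1}=\kappa(|\xi_j|-s),\qquad \eta=\xi_{h+1}.$$

Repeated folding of this kind is also used in [11, 15] to encode many bits in one number.

A second group contains two separate copies of the $k$ gates that compute

$$\eta_1=\eta,\qquad\eta_{i+1}=2|\eta_i|-s,\qquad F=\sum_{i=1}^k4^{1-i}|\eta_i|. \tag{6}$$

We call their outputs $F$ and $\tilde F$. This group also has two gates with inputs $\eta-s$ and $-\eta-s$. One last gate supplies the absolute value in

$$G=\tilde F-F+(\eta-s)^+-(-\eta-s)^+,\qquad H=\frac34s-\Big|\sum_ja_j\xi_j^+-bs-D\eta\Big|.$$

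Take $M,N$ from Lemma 3, and let the only side constraint be

$$v=q+p_G-u_G-z_G-z_H. \tag{7}$$

By (5), this has the form $q+Rz+Sy$ with $R,S$ independent of $p$. All the matrices are computed in polynomial time.

*The first group.* Let $I\subseteq\{1,\dots,h\}$, $s>0$ and $\omega\in[-2s,2s]$. Put $\xi_{h+1}=\omega$ and define backwards

$$\xi_j=\pm(s+\xi_{j+1}/\kappa),$$

with the positive sign exactly when $j\in I$. Inductively, $|\xi_j|$ is within $2s/\kappa$ of $s$ and is at most $2s$. Hence $\xi_1$ and $s$ determine a vector $y(I,s,\omega)\ge0$, continuous in $\omega$. Its exact evaluation has $\eta=\omega$ and

$$\Big|\sum_ja_j\xi_j^+-s\,a(I)\Big|\le\frac s{16}. \tag{8}$$

Conversely, every exact evaluation of the first group with $s>0$ and $|\eta|\le2s$ arises in this way.

*An arbitrary right-hand side.* Fix $p$. Below, $O(1)$ denotes a bound that may depend on the instance and on $p$, but not on $y$, $s$ or $\eta$. By Lipschitz continuity, the solution of the reduced LCP differs from the exact evaluation by $O(1)$.

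Since $z_G=0$, the variables of the second group occur only in the terms of $\Psi$ belonging to that group. Those terms involve the other variables only through $\eta$ and $s$. So the rows of the second group form a positive definite LCP whose right-hand side is affine in $(\eta,s)$. For $p=0$ its solution is the exact evaluation, in which $\tilde F=F$. Consequently $u_G$ is a continuous function of $(\eta,s)$ alone, and

$$u_G/\delta=(\eta-s)^+-(-\eta-s)^++O(1).$$

For each $s>0$ this function has a zero $\eta^*$ with $|\eta^*|\le s+O(1)$. The essential point is that $\eta^*$ is fixed before $I$ is chosen.

Let $s$ be large and let $I$ be any subset. Along $y(I,s,\omega)$, the value of $\eta$ in the reduced LCP is continuous and equals $\omega+O(1)$. It therefore equals $\eta^*$ for some $\omega\in[-2s,2s]$. At that point, (8) gives

$$u_G=z_G=z_H=0,\qquad \frac{u_H}\delta\ge\frac{11}{16}s-\big|s\,a(I)-bs-D\eta^*\big|-O(1). \tag{9}$$

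*Yes instances.* Let $(p,q)$ be feasible. Then $q+p_G\ge0$ by (7). The number $b+D\eta^*/s$ is within $\frac12+O(1/s)$ of an integer in $[b_1,b_2]$. Choose $I$ with $a(I)$ equal to that integer. Then (9) gives $u_H/\delta\ge\frac3{16}s-O(1)$, which is positive for large $s$. Also $v=q+p_G\ge0$. The GLCP is solved, so the $Q_0$ property holds.

*No instances.* Let $t\in[b_1,b_2]$ be an integer that is not a subset sum, and put $\alpha=(t-b)/D\in[-1,1]$. Use Lemma 3 to choose the gate components of $p$ so that $1$ is added to the first input of the copy $\tilde F$. Put

$$p_G=-2\alpha\delta,\qquad p_H=-16D\delta,\qquad q=-p_G.$$

This GLCP is feasible. Indeed, a point as in (9) satisfies all of (1) except possibly $u_H\ge0$. The exact evaluation of the unmodified circuit at $y(\{h\},1,1)$, with $z_G=z_H=0$, satisfies the homogeneous version of (1). It has $u_G=v=0$, and $u_H>0$ by (8), because $a_h=b+D$. Adding a large multiple of it gives a feasible point.

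Suppose that the GLCP has a solution. By (7), $u_G=z_G=z_H=0$, so the gates are evaluated exactly, with the stated shift. The inequality $u_H\ge0$ yields

$$s\ge16D,\qquad\Big|\sum_ja_j\xi_j^+-bs-D\eta\Big|\le\frac34s. \tag{10}$$

Let $f(\theta)$ be the value of $F$ in (6) for $s=1$ and $\eta=\theta$. This is a form of Yarotsky's approximation of the square [18]. The identity $|\eta_i|=\eta_i^2-\frac14\eta_{i+1}^2+\frac14$ gives

$$f(\theta)=\theta^2-4^{-k}\eta_{k+1}^2+\text{constant}.$$

On $[-1,1]$ we have $|\eta_{k+1}|\le1$, and $\eta_{k+1}$ has slopes $\pm2^k$. Outside $[-1,1]$, formula (6) gives $f'(\theta)=(2-2^{1-k})\operatorname{sign}\theta$. Thus, if $\chi(\theta)$ is the point of $[-1,1]$ nearest to $\theta$,

$$|f'(\theta)-2\chi(\theta)|\le2^{1-k}$$

wherever $f$ is differentiable.

Now put $\theta=\eta/s$. Since $\tilde F-F=s\,[f(\theta+1/s)-f(\theta)]$, the equation $u_G=0$ implies

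$$\big|2(\chi(\theta)-\alpha)+s(\theta-\chi(\theta))\big|\le2^{1-k}+\frac2s.$$

The two terms on the left cannot have opposite signs, and $s\ge2$. Therefore

$$|\theta-\alpha|\le2^{-k}+\frac1s\le\frac1{8D}. \tag{11}$$

In particular $|\eta|\le2s$, so (8) holds for some $I$. Combining (8), (10) and (11), we get

$$|a(I)-t|\le\frac1{16}+\frac34+\frac18<1.$$

Both numbers are integers, so $a(I)=t$. This contradiction shows that the $Q_0$ property fails. □

By Theorems 1 and 3, neither the number of parameters nor the number of side constraints in Theorem 5 can be lowered, unless $\mathrm P=\mathrm{NP}$.

## 5. Concluding Remarks

For positive definite $M$, the existence result of [9] extends to an exact polynomial test when there is at most one parameter. With two parameters and one side constraint, even an exact test in $\Sigma_2^p$ would collapse the polynomial hierarchy. By Theorem 2, this difficulty disappears when the feasible sets are bounded.

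Three questions are not settled here. The reduction in Theorem 5 uses numbers with polynomially many digits, and we do not know whether small integers suffice when $m=2$. The matrices in Theorem 4 have vanishing principal minors, so that theorem does not cover nondegenerate matrices. Finally, Theorem 3 relies on uniqueness for the LCP, and we do not know whether a polynomial test exists for all positive semi-definite $M$ when $m\le1$.
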